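# The vanishing-volatility limit for a class of risk-averse stochastic equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Luna, Sagastizábal and Solodov model a stochastic market as a generalized Nash game whose agents apply a mixture of expectation and average value-at-risk to their costs. They compute its variational equilibria by smoothing. We ask whether these equilibria approach the deterministic one as the volatility of the data tends to zero. We assume finitely many scenarios, wait-and-see decisions only, a positive weight on the expectation, and a regular deterministic equilibrium. For sufficiently mild risk aversion, the answer depends on the proper principal minors of the matrix of sensitivities of the costs to Rosen's weights. If all are positive, decisions converge at a linear rate, uniformly in the smoothing parameter and the number of scenarios. Under a nondegeneracy condition we also find the limit of the prices, which need not be the deterministic price. If the minor of some group is negative and only that group is risk averse, arbitrarily small noise can sustain fluctuations of fixed size. Under a condition on the direction of the noise, this happens, below an explicit critical smoothing parameter, at every equilibrium that smoothing connects to the risk-neutral one. For a linear Cournot market with inelastic demand, whose input supplier is strictly less risk averse than the sellers, the same holds in the unsmoothed game without mildness. In a symmetric case there is one equilibrium for each face of the risk envelope at low volatility, and a single equilibrium at high volatility.

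**Keywords** stochastic equilibrium · risk aversion · generalized Nash game · smoothing · P-matrix · sunspot equilibrium

**Mathematics Subject Classification** 90C33 · 90C15 · 91A10

## 1 Introduction

Stochastic models of gas and electricity markets are often built by perturbing the data of a deterministic model. The fluctuations of the computed equilibrium are then read as the response of the market to those perturbations. This reading presupposes that the fluctuations disappear with the perturbations. We examine that premise for risk-averse agents.

Our framework is that of Luna, Sagastizábal and Solodov [12]. They consider a mixed complementarity problem (MCP), in which risk is measured on profits, and a generalized Nash equilibrium problem (GNEP), in which it is measured on costs. Both are solved by smoothing the average value-at-risk (AVaR) with a parameter $\tau\to0$.

Two observations in their experiments with the GNEP [12, Sec. 5.2] motivate our question. The instances with low volatility were the harder ones to solve, which the authors conjecturally attribute to a degeneracy caused by similar scenarios. Moreover, risk-averse profits remained widely dispersed at low volatility, while risk-neutral profits did not.

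We therefore ask: *as the volatility $v$ tends to zero, does the risk-averse game recover the deterministic market?* As in those experiments, all decisions are of the wait-and-see type. We assume that the deterministic equilibrium is regular and that no agent uses pure AVaR. For the MCP the answer is then immediate, and positive. For the GNEP it depends on a matrix $M$ that records how much each agent gains when the weights of a normalized equilibrium [17] are changed.

- If all proper principal minors of $M$ are positive and risk aversion is mild, every equilibrium decision is within $O(v)$ of the deterministic one (Theorem 1). For nondegenerate noise we compute the limit of the prices, which depends on $\lim\tau/v$ (Theorem 2).
- Suppose a group of agents has a negative minor, is mildly risk averse, and faces risk-neutral agents. Then fluctuations of fixed size survive as $v\to0$, for $\tau$ below an explicit $\tau_c$. With an even number of scenarios this holds for some equilibrium connected to the risk-neutral one. Under a condition on the noise it holds for all such equilibria, with any number of scenarios (Theorem 3).
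- For linear Cournot sellers who buy an input, the threshold is explicit. When they have no other costs, it is unit elasticity of demand (Theorem 4). In a symmetric case we find all the equilibria at low volatility. With $K$ scenarios there can be $(1-o(1))3^K$ of them, against one at high volatility (Theorem 5).

Thus both phenomena reported in [12] can be properties of the exact model. We do not claim to have identified their cause in that particular data set.

Risk aversion is known to produce multiple equilibria in incomplete markets [1, 8] and to destroy strong monotonicity of games [19]. Those works involve nontrivial uncertainty and decisions taken before it is revealed. With such decisions, a class of Cournot games with additive price shocks keeps a unique equilibrium [19].

Closer to our question is the theory of sunspots [4]. For two-agent economies with additively separable utilities, Hens and Pilgrim [11] showed that the existence of sunspot equilibria is equivalent to the transfer paradox. The equivalence fails for more agents [10]. A negative minor of $M$ is a counterpart of that paradox, and the idea that such a paradox feeds extrinsic fluctuations belongs to this literature. What appears to be new is the criterion for games with any number of agents, the uniform estimates, and the proof that continuation can be *forced* to a fluctuating equilibrium although a nearly deterministic one exists.

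Section 2 sets up the model. Sections 3 and 4 treat positive and negative minors, respectively. Section 5 is devoted to the Cournot market.

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for a vector of ones, $[x]^+=\max\{0,x\}$, and $N_X$ for the normal cone to $X$. A principal minor $\det A_{SS}$ is *proper* if $S$ is neither empty nor the whole index set. A *P-matrix* is one whose principal minors are all positive.

## 2 Risk-Averse Games and Their Weights

### 2.1 The Setting

There are $N\ge2$ agents. Agent $i$ chooses $q^i$ in a convex compact set $X^i$ and has cost $c^i(q,\theta)$, where $\theta\in\mathbb R$ is a shock. Costs are continuously differentiable and convex in the agent's own decision. The shared constraint is $\sum_ih^i(q^i,\theta)\le0$, with $h^i$ affine in $q^i$.

A *scenario set* consists of $K\ge2$ probabilities $p_k>0$ and numbers $-1\le\xi_1<\dots<\xi_K\le1$. In scenario $k$ the shock is $\theta_k=v\xi_k$, and the decisions $q_k$ are taken after it is observed.

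Let $d$ be a probability density with finite first moment, continuous and positive on an open interval and zero elsewhere. This covers the four kernels in [12, Table 1]. Let $\Phi$ be its distribution function. Following [5], put $\sigma_\tau(x)=\int_{-\infty}^x\Phi(t/\tau)\,dt$ for $\tau>0$, and $\sigma_0=[\cdot]^+$. Agent $i$ uses the risk measure

$$\rho^i_\tau(Y)=(1-\kappa_i)\mathbb E[Y]+\kappa_i\min_{u}\Big\{u+\frac{\mathbb E[\sigma_\tau(Y-u)]}{1-\varepsilon_i}\Big\},\tag{1}$$

with $\kappa_i\in[0,1)$ and $\varepsilon_i\in(0,1)$. For $\tau=0$ the minimum is the AVaR [16].

A pair $(q,\pi)$ is a *variational equilibrium* of the GNEP if $0\le\pi_k\perp\sum_ih^i(q^i_k,\theta_k)\le0$ for every $k$ and, given the other decisions, each $q^i$ minimizes

$$\rho^i_\tau\big((c^i(q_k,\theta_k))_k\big)+\mathbb E\langle\pi,h^i\rangle$$

over $(X^i)^K$. The *price* $\pi_k$ is thus the common multiplier per unit of probability.

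### 2.2 Equilibrium Weights

Define

$$\underline w_i=1-\kappa_i,\qquad\overline w_i=1-\kappa_i+\frac{\kappa_i}{1-\varepsilon_i},\qquad D^i=\{w\in[\underline w_i,\overline w_i]^K:\mathbb E[w]=1\}.$$

The polytope $D^i$ is the *risk envelope*. Risk aversion is *$\delta$-mild* if $[\underline w_i,\overline w_i]\subset[e^{-\delta},e^\delta]$ for all $i$.

Let $\phi_i=0$ if $\kappa_i=0$. Otherwise let

$$\phi_i(t)=\int_1^t\Phi^{-1}\Big(\frac{s-\underline w_i}{\overline w_i-\underline w_i}\Big)ds,\qquad g_i:=\phi_i''(1)=\frac{1-\varepsilon_i}{\kappa_i\,d(\Phi^{-1}(1-\varepsilon_i))}.$$

In this case $\phi_i$ is continuous on $[\underline w_i,\overline w_i]$, with a continuous positive second derivative in the interior. Finally, set

$$W^i_\tau(Y)=\operatorname*{argmax}_{w\in D^i}\ \mathbb E[wY-\tau\phi_i(w)].\tag{2}$$

The next statement is an instance of the duality for optimized certainty equivalents [2].

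**Proposition 1 (Subgradients of the risk measures)**
*The subgradients of $\rho^i_\tau$ at $Y$ are the vectors $(p_kw_k)_k$ with $w\in W^i_\tau(Y)$. For every such $w$ and all $k,l$,*

$$(w_k-w_l)(Y_k-Y_l)\ge0,\tag{3}$$

$$Y_k-Y_l=\tau\big(\phi_i'(w_k)-\phi_i'(w_l)\big)\quad\text{if }w_k,w_l\in(\underline w_i,\overline w_i).\tag{4}$$

*Proof* We may assume $\kappa_i>0$. By conjugacy, $\sigma_\tau(x)=\max_{s\in[0,1]}\{sx-\tau\int_0^s\Phi^{-1}\}$. Insert this in (1) and put $w=\underline w_i+(\overline w_i-\underline w_i)s$. Then $u$ is the multiplier of the linear constraint $\mathbb E[w]=1$. By Lagrangian duality, $\rho^i_\tau(Y)$ is the optimal value in (2), up to a constant. This gives the subgradients.

The maximizers are the $w\in D^i$ for which there is $u$ such that each $Y_k-u$ is a subgradient, at $w_k$, of the restriction of $\tau\phi_i$ to $[\underline w_i,\overline w_i]$. Both (3) and (4) follow. □

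For positive weights $w\in\mathbb R^N$, a normalized equilibrium [17] of the deterministic game is a solution $(q,\pi)$ of

$$\begin{aligned}&0\in w^i\nabla_{q^i}c^i(q,\theta)+\nabla_{q^i}\langle\pi,h^i(q^i,\theta)\rangle+N_{X^i}(q^i)\quad\text{for all }i,\\&0\le\pi\perp\textstyle\sum_ih^i(q^i,\theta)\le0.\end{aligned}\tag{5}$$

By Proposition 1 and the chain rule, $(q,\pi)$ is a variational equilibrium if and only if there are weights $w^i\in W^i_\tau\big((c^i(q_k,\theta_k))_k\big)$ such that each $(q_k,\pi_k)$ solves (5) with data $(w_k,\theta_k)$. We regard these weights as part of the equilibrium.

Our regularity assumption is the following.

**(H1)** For $(w,\theta)$ near $(\mathbf 1,0)$, system (5) has exactly one solution $(\hat q,\hat\pi)(w,\theta)$, which is continuously differentiable in $(w,\theta)$.

This is the usual situation for a smooth strongly monotone game with linearly independent active constraints and strict complementarity. The deterministic equilibrium is $(q^*,\pi^*)=(\hat q,\hat\pi)(\mathbf 1,0)$.

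*Remark 1 (The complementarity model)* In the MCP the payment $\langle\pi,h^i\rangle$ is inside the risk measure. Since $\underline w_i>0$, the measure is strictly monotone, and agents optimize scenario by scenario. For small $v$ the only equilibrium is $(\hat q,\hat\pi)(\mathbf 1,\theta_k)=(q^*,\pi^*)+O(v)$. □

We use logarithmic weights $x=\log w$, and define

$$f(x,\theta)=\big(c^i(\hat q(e^x,\theta),\theta)\big)_{i},\qquad M=-\partial_xf(0,0),\qquad b=\partial_\theta f(0,0).\tag{6}$$

Multiplying all weights in (5) by $t>0$ multiplies $\pi$ by $t$ and leaves $q$ unchanged. Hence $M\mathbf 1=0$.

Let $B_\delta=\{(x,\theta):\|x\|\le\delta,\ |\theta|\le\delta\}$. We always take $\delta$ so small that (H1) applies on $B_{2\delta}$. For two points of $B_\delta$, integration along the segment joining them gives

$$\Delta f=-\tilde M\Delta x+\tilde b\,\Delta\theta,\qquad\tilde M\mathbf 1=0.\tag{7}$$

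The averaged derivatives $(\tilde M,\tilde b)$ tend uniformly to $(M,b)$ as $\delta\to0$.

### 2.3 Equilibria Reached by Smoothing

Put $W^i_\infty(Y)=\{\mathbf 1\}$, so that $\tau=\infty$ is the risk-neutral game. Dividing the objective in (2) by $1+\tau$ shows that $W^i$ has a closed graph over $[0,\infty]\times\mathbb R^K$. For $\tau>0$ it is single-valued and continuous.

Suppose that (5) determines $q$ uniquely and continuously for all admissible weights. This holds under (H1) for $\delta$-mild risk aversion and $v\le\delta$, and it holds throughout Section 5. For $\tau>0$, the equilibrium weights are then the fixed points of the continuous map

$$T_\tau(w)=\Big(W^i_\tau\big((c^i(\hat q(w_k,\theta_k),\theta_k))_k\big)\Big)_i$$

of $\mathcal D=\prod_iD^i$ into itself.

For fixed $v$, let $\mathcal E$ be the compact set of pairs $(\tau,w)\in[0,\infty]\times\mathcal D$ such that $w$ gives an equilibrium at $\tau$. An equilibrium is *principal* if it lies in the connected component of $\mathcal E$ that contains $(\infty,\mathbf 1)$. The notion is analogous to the principal branch of logit equilibria [14].

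Principal equilibria exist for every $\tau$. Indeed, by Browder's theorem [3], the fixed points of a continuous family of self-maps of a convex compact set, indexed by a compact interval, contain a connected set that meets both ends of the interval. This settles $\tau>0$, and $\tau=0$ follows by compactness.

Any continuous tracking of the smoothed equilibria that starts from the risk-neutral solution yields principal equilibria. A method started directly at a small $\tau$, as in [12], need not do so.

## 3 Convergence When the Minors Are Positive

For a square matrix $A$ and a diagonal matrix $\Sigma$,

$$\det(A+\Sigma)=\sum_S\det A_{SS}\prod_{i\notin S}\Sigma_{ii},\tag{8}$$

where the empty minor equals one. Thus $\det(A+\Sigma)>0$ if $A$ is a P-matrix and $\Sigma\ge0$. A P-matrix also has the property that $y_i(Ay)_i\le0$ for all $i$ implies $y=0$ [7]. The next proof adapts the error-bound argument for P-matrices [13] to the singular matrix $M$.

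**Theorem 1 (Uniform convergence of the decisions)**
*Let (H1) hold, and let all proper principal minors of $M$ be positive. There are $\delta,L>0$, depending only on the costs and constraints, with the following property. For $\delta$-mild risk aversion, $0\le v\le\delta$, and any scenario set, kernel and $\tau\in[0,\infty]$, every equilibrium satisfies*

$$|\log(w^i_k/w^j_k)|\le Lv,\qquad\|q_k-q^*\|\le Lv\qquad\text{for all }i,j,k.$$

*Proof* Let $Z=\{y:\|y\|=1,\ \min_iy_i\le0\le\max_iy_i\}$. We claim that $\max_iy_i(My)_i>0$ on $Z$.

Suppose this fails at $y$. Let $S$ be the support of $y$, and put $\Sigma_{ii}=-(My)_i/y_i\ge0$ for $i\in S$. Then $(M_{SS}+\Sigma)y_S=0$. By (8), $S$ must contain all agents and $\Sigma$ must vanish. As $M$ has rank $N-1$, it follows that $y=\pm\mathbf 1\notin Z$. This proves the claim. By compactness there are $\alpha,\delta>0$ such that $\max_iy_i(\tilde My)_i\ge\alpha$ on $Z$ for all $\tilde M$ in (7).

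Apply (7) to two scenarios of an equilibrium. Let $t$ be the point of $[\min_i\Delta x_i,\max_i\Delta x_i]$ nearest to zero, and put $y=\Delta x-t\mathbf 1$. Each nonzero $y_i$ has the sign of $\Delta x_i$, so (3) gives $y_i\Delta f_i\ge0$. Also, $y$ is a nonnegative multiple of a point of $Z$, and $\tilde My=\tilde M\Delta x$. Therefore

$$\alpha\|y\|^2\le\max_iy_i(\tilde My)_i\le2v\|\tilde b\|\,\|y\|.$$

It follows that $x^i_k-x^j_k$ varies with $k$ by at most $L_1v$, where $L_1=4\sup\|\tilde b\|/\alpha$.

Since $\mathbb E[w^i]=\mathbb E[w^j]$, this difference is nonnegative for some $k$ and nonpositive for some $k$. Hence $|x^i_k-x^j_k|\le L_1v$. To conclude, note that $q_k=\hat q(w_k/w^1_k,\theta_k)$ and that $(x,\theta)\mapsto\hat q(e^x,\theta)$ is Lipschitz on $B_{2\delta}$. □

Theorem 1 controls only the ratios of the weights. Their common factor remains in the prices. Let $\lambda_i>0$ be the minor of $M$ obtained by deleting row and column $i$, and put $\beta=\langle\lambda,b\rangle$.

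**Theorem 2 (Limit of the prices)**
*In the setting of Theorem 1, fix the scenario set, the kernel and the risk parameters, and assume $\beta\ne0$. Consider any sequence of equilibria with $v\downarrow0$ and $\tau/v\to s\in[0,\infty]$. Then $\pi_k\to m_k\pi^*$ for all $k$. If $s=\infty$, then $m=\mathbf 1$. Otherwise $m$ is the unique solution of*

$$\max_{m\in\bigcap_iD^i}\ \mathbb E\Big[\beta\,\xi\,m-s\sum_i\lambda_i\phi_i(m)\Big].\tag{9}$$

*If all $\kappa_i>0$ and $s<\infty$, then $m\ne\mathbf 1$.*

*Proof* The columns of the adjugate of $M$ lie in $\ker M=\mathbb R\mathbf 1$, and its diagonal is $\lambda$. So the adjugate is $\mathbf 1\lambda^\top$, and $\lambda^\top M=0$.

By Theorem 1, the vectors $y_k=(f(x_k,\theta_k)-f(0,0))/v$ are bounded. Pass to any subsequence along which they and the weights converge. All the $w^i$ have the same limit $m\in\bigcap_iD^i$, and

$$\pi_k=w^1_k\,\hat\pi(w_k/w^1_k,\theta_k)\to m_k\pi^*.$$

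Since $x_k-x^1_k\mathbf 1=O(v)$, a first-order expansion of $f$ gives $\langle\lambda,y_k\rangle\to\beta\xi_k$.

If some $\kappa_i=0$, then $m=\mathbf 1$ and we are done. Otherwise, for any $m'\in\bigcap_iD^i$, optimality in (2) yields

$$\mathbb E[(w^i-m')y^i]\ge\frac\tau v\,\mathbb E[\phi_i(w^i)-\phi_i(m')].$$

For $s=\infty$ take $m'=\mathbf 1$. Then $\mathbb E[\phi_i(m)]\le\phi_i(1)$, and strict convexity gives $m=\mathbf 1$. For $s<\infty$, multiply by $\lambda_i$, add, and pass to the limit. This shows that $m$ solves (9).

For $s>0$ the solution of (9) is unique by strict concavity. For $s=0$, (9) is a continuous knapsack problem with distinct ratios $\beta\xi_k$, so its solution is again unique. Hence the whole sequence converges. Finally, $\mathbf 1$ is not optimal, because $\beta(\xi-\mathbb E[\xi])$ is a feasible ascent direction there. □

*Remark 2 (Order of the limits)* Suppose all agents are risk averse and $\pi^*\ne0$. Theorem 2 shows that the limits $v\to0$ and $\tau\to0$ do not commute. For $s=0$, all components of $m$ but at most one are endpoints of $\bigcap_i[\underline w_i,\overline w_i]$. This is an effect of first-order risk aversion [18]. The intersection of the envelopes is familiar from complete risk markets [15]; here it arises although no financial contract is traded. □

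## 4 Persistent Volatility When a Minor Is Negative

Throughout this section (H1) holds, and $S$ is a group of agents such that $A=M_{SS}$ has negative determinant. Then $A$ has a negative eigenvalue. Along the eigenvector, the members of $S$ who receive more weight end up with higher costs. This is our form of the transfer paradox.

Part of the results uses a condition on the direction of the shock.

**(H2)** There is $r\in\mathbb R^S$ such that $A-b_Sr^\top$ is a P-matrix.

Choose $\delta$ so small that the matrices $\tilde A=\tilde M_{SS}$ from (7) have uniformly bounded inverses. If (H2) holds, require also that all the $\tilde A-\tilde b_Sr^\top$ be P-matrices. *We fix a kernel and $\delta$-mild risk parameters with $\kappa_i>0$ exactly for $i\in S$.* Logarithmic weights are then supported on $S$, and we regard them as vectors in $\mathbb R^S$.

Put

$$G=\operatorname{diag}(g_i)_{i\in S},\qquad\psi(\tau)=\det(A+\tau G).\tag{10}$$

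This polynomial is negative at zero and positive for large $\tau$. Let $\tau_c$ be its smallest positive root.

By (7), there is $C$ such that $\|\Delta x\|\le C(\|\Delta q\|+v)$ for any two points of $B_\delta$ with $x$ supported on $S$ and $|\theta|\le v$. Moreover, if $x^i_k\ne0$ at an equilibrium, then $\mathbb E[w^i]=1$ gives a scenario $l$ in which $x^i_l$ has the opposite sign. Consequently, for $\zeta>0$, $\eta=\zeta/(2C)$ and $v\le\min\{\eta,\delta\}$,

$$\|x_k\|\ge\zeta\quad\Longrightarrow\quad\|q_k-q^*\|\ge\eta\ \text{ and }\ \max_l\|q_k-q_l\|\ge\eta.\tag{11}$$

### 4.1 Nearly Deterministic Equilibria

**Proposition 2 (Local existence and index)**
*Fix a scenario set and a compact interval $J\subset[0,\infty]$ containing no root of $\psi$. There is a closed ball $U$ about $\mathbf 1$ in $\mathcal D$ such that, for all small $v$ and all $\tau\in J$, exactly one equilibrium has its weights in $U$. It satisfies $w=\mathbf 1+O(v)$ and $q_k=q^*+O(v)$, and it is principal if $\infty\in J$. For $0<\tau<\infty$, its index as a fixed point of $T_\tau$ is $(\operatorname{sign}\psi(\tau))^{K-1}$.*

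*Proof* The affine hull of $\mathcal D$ has direction $\mathcal V=\{\dot w\in(\mathbb R^S)^K:\mathbb E[\dot w]=0\}$. Let $\Pi$ be the projection onto $\mathcal V$ that subtracts expectations. By the optimality conditions for (2), a point $w$ near $\mathbf 1$ gives an equilibrium if and only if

$$F(w,\tau,v):=\frac1{1+\tau}\,\Pi\big(\tau\phi_i'(w^i_k)-f_i(\log w_k,v\xi_k)\big)_{i\in S,\,k}=0.$$

The map $F$ and its derivatives in $(w,v)$ extend continuously to $\tau=\infty$, and $F(\mathbf 1,\tau,0)=0$. At that point $\partial_wF$ multiplies each $\dot w_k$ by $(A+\tau G)/(1+\tau)$, or by $G$ if $\tau=\infty$. It is thus invertible on $J$. For finite $\tau$, its determinant has the sign of $\psi(\tau)^{K-1}$.

The implicit function theorem and compactness of $J$ give $U$ and a unique zero $w=\mathbf 1+O(v)$ in it, continuous in $\tau$. If $\infty\in J$, these zeros form an arc ending at $(\infty,\mathbf 1)$.

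For $0<\tau<\infty$, the identity $\tau\Pi\phi'(T_\tau(w))=\Pi f$ holds near this zero. Differentiating at the zero gives

$$\tau\,\Pi\phi''(w)\,(I-T_\tau')=(1+\tau)\,\partial_wF.$$

The operator $\Pi\phi''(w)$ is positive definite on $\mathcal V$ for the inner product defined by $\mathbb E$. Hence the index, which is the sign of $\det(I-T'_\tau)$, is the sign of $\det\partial_wF$. □

### 4.2 The Equilibria That Smoothing Selects

Nearly deterministic equilibria therefore exist below $\tau_c$ as well, including at $\tau=0$. The next theorem shows that under (H2) continuation cannot reach them.

**Theorem 3 (Persistent volatility of principal equilibria)**
*Under the standing assumptions of this section, let $0<\bar\tau<\tau_c$.*

*(i) If (H2) holds, there is $\eta>0$, independent of the scenario set, with the following property. For $0<v\le\eta$ and $\tau\in[0,\bar\tau]$, every principal equilibrium satisfies*

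$$\max_{k,l}\|q_k-q_l\|\ge\eta,\qquad\|q_k-q^*\|\ge\eta\ \text{ for all }k\text{ but at most one}.$$

*(ii) Without (H2), fix a scenario set with $K$ even. There is $\eta>0$ such that, for $0\le v\le\eta$ and $\tau\in[0,\bar\tau]$, some principal equilibrium satisfies $\max_{k,l}\|q_k-q_l\|\ge\eta$.*

*Proof* (i) Fix $k>l$, and write $\Delta x=x_k-x_l$ and $\Delta\theta=\theta_k-\theta_l>0$. Consider on $\mathcal E$ the continuous function

$$\chi=\Delta\theta-r^\top\Delta x.$$

If $\chi=0$ at some equilibrium, then (7) becomes $\Delta f_S=-(\tilde A-\tilde b_Sr^\top)\Delta x$. By (3) and the P-matrix property, $\Delta x=0$. But then $\chi=\Delta\theta>0$, a contradiction. So $\chi$ never vanishes. It is positive at $(\infty,\mathbf 1)$, and therefore at every principal equilibrium.

Now suppose that $\|x_k\|$, $\|x_l\|$ and $v$ are all smaller than $\zeta$, and that $\tau\le\bar\tau$. For small $\zeta$, the weights of the agents in $S$ are interior to their intervals in both scenarios. Then (4) gives $\Delta f_S=\tau\tilde G\Delta x$, with $\tilde G$ diagonal and positive. Together with (7), this yields

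$$(\tilde A+\tau\tilde G)\Delta x=\tilde b_S\,\Delta\theta.$$

As $\zeta\to0$, the pair $(\tilde A,\tilde G)$ tends to $(A,G)$. We can thus fix $\zeta$, independently of the scenario set, so that $\det(\tilde A+\tau\tilde G)<0$ for all $\tau\in[0,\bar\tau]$. By the determinant formula for rank-one updates,

$$\chi=\Delta\theta\,\frac{\det(\tilde A-\tilde b_Sr^\top+\tau\tilde G)}{\det(\tilde A+\tau\tilde G)}.$$

The numerator is positive by (8), so $\chi<0$. Hence a principal equilibrium has at most one scenario with $\|x_k\|<\zeta$. Both assertions follow from (11), after decreasing $\eta$ if necessary.

(ii) Apply Proposition 2 with $J=[0,\bar\tau]$. Take $v$ small and $0<\tau\le\bar\tau$. The equilibrium in $U$ has index $-1$.

Suppose that it is the only principal equilibrium at $\tau$. The other equilibria at $\tau$ then form a compact set disjoint from the principal component. In a compact metric space, a component is the intersection of the open and closed sets that contain it. So some open and closed subset $\mathcal E'$ of $\mathcal E$ contains the principal component and none of those other equilibria.

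By homotopy invariance of the fixed point index [9], the slices of $\mathcal E'$ at $\tau$ and at $\infty$ have the same index. The first index is $-1$. The second is $1$, because $T_\infty$ is constant. This contradiction gives a principal equilibrium outside $U$.

By compactness, at $\tau=0$ there is a principal equilibrium outside the interior of $U$. It remains to apply (11). □

*Remark 3 (Minimal groups)* Suppose all proper principal minors of $A$ are positive. By (8), $\psi$ is increasing on $[0,\infty)$, so $\tau_c$ is its only positive root. Under (H2) the threshold is then exact. For $\tau>\tau_c$ some principal equilibria converge to $q^*$ as $v\downarrow0$, and for $\tau<\tau_c$ none do.

In this case, adding a large number to any one diagonal entry of $A$ produces a P-matrix. Thus (H2) holds for $b_S$ in an open cone containing the nonzero multiples of every coordinate vector. In particular, it holds for a small random fixed cost borne by one member of $S$. Such a shock has no effect on the risk-neutral decisions. □

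**Corollary 1 (The criterion)**
*Let (H1) hold, and suppose that no proper principal minor of $M$ is zero. The following are equivalent:*

*(a) All these minors are positive.*

*(b) For some $\delta>0$, all $\delta$-mild risk parameters and all scenario sets, the equilibrium decisions of the unsmoothed game converge to $q^*$ as $v\downarrow0$.*

*Proof* Combine Theorem 1 and Theorem 3(ii). □

We leave open the borderline case in which the smallest proper minor is zero.

*Remark 4 (Monotonicity does not decide the question)* Every pair $(M,b)$ with $M\mathbf 1=0$ occurs. Take $X^i=[0,2]$, the constraint $\sum_i(q^i-1)\le0$, and

$$c^i=\tfrac12(q^i)^2-2q^i+\sum_{j\ne i}(M_{ii}-M_{ij}-1)q^j+b_i\theta.$$

Then $\hat q^i=2-\hat\pi/w^i$ and $q^*=\mathbf 1$. In a direction $x$ we get $\dot q^i=x_i-\frac1N\sum_jx_j$, and so $\dot c=-Mx$. All these games have the same deterministic variational inequality, with the strongly monotone operator $q-2\cdot\mathbf 1$. □

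## 5 Assessment on a Cournot Market

We now remove the mildness restriction for a market with the random demand intercept used in [12].

### 5.1 The Threshold

Sellers $i=1,\dots,n$ face the consumer price $P=a+\theta-Q$, where $Q=\sum_{i\ge1}q^i$. Their costs are $c^i=(\gamma_i-P)q^i$, with $\gamma_i\ge0$.

Each unit sold by $i$ requires $e_i>0$ units of an input. Agent $0$ supplies it at cost $c^0=tq^0$, with $t>0$. The shared constraint is $\sum_{i\ge1}e_iq^i\le q^0$. Decisions are nonnegative, and their upper bounds are too large to bind.

With $t_i=te_i$, system (5) gives

$$q^i=\big[P-\gamma_i-t_iw^0/w^i\big]^+,\qquad q^0=\sum_{i\ge1}e_iq^i,\qquad P+Q=a+\theta.\tag{12}$$

These equations determine $(P,q)$ uniquely and continuously for all positive weights. We assume that $q^{*i}>0$ for every seller, so that (H1) holds. Put

$$\mu_i=P^*-\gamma_i,\qquad\Lambda=\sum_{i\ge1}\frac{q^{*i}}{\mu_i}.$$

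Then $\Lambda\ge Q^*/P^*$, with equality when all $\gamma_i=0$. The elasticity of demand is $P^*/Q^*$, so inelastic demand implies $\Lambda>1$.

**Theorem 4 (The elasticity threshold)**

*(i) If $\Lambda<1$, all proper principal minors of $M$ are positive, and Theorem 1 applies.*

*(ii) For $v>0$ and any risk parameters and $\tau$, every principal equilibrium has $P_1<\dots<P_K$.*

*(iii) Let $\Lambda>1$ and $\tau=0$. Suppose the supplier is strictly less risk averse than the sellers, in the sense that $[\underline w_0,\overline w_0]\subset(\underline w_i,\overline w_i)$ for all $i\ge1$. There is $\eta>0$, independent of the scenario set, such that for $0<v\le\eta$ every equilibrium with $P_1<\dots<P_K$ satisfies*

$$P_K-P_1\ge\eta,\qquad\|q_k-q^*\|\ge\eta\ \text{ for all }k\text{ but at most one}.$$

*Proof* (i) Differentiate (12) in a direction $x$ of logarithmic weights. This gives $\dot q^i=\dot P+t_i(x_i-x_0)$ and $\dot P=-\sum_{i\ge1}\dot q^i$. Also,

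$$(Mx)_i=\mu_i\dot q^i+q^{*i}\dot P\quad(i\ge1),\qquad(Mx)_0=-\sum_{i\ge1}t_i\dot q^i.$$

For sellers $i,j$ we obtain $M_{ij}=\mu_it_i\delta_{ij}-(\mu_i+q^{*i})t_j/(n+1)$, where $\delta_{ij}$ is the Kronecker symbol. For a set $S$ of sellers, let $\Lambda_S=\sum_{i\in S}q^{*i}/\mu_i$. Then

$$\det M_{SS}=\frac{n+1-|S|-\Lambda_S}{n+1}\prod_{i\in S}\mu_it_i>0.$$

Next consider $S\cup\{0\}$, where the set $V$ of the remaining sellers is nonempty. The Schur complement of $M_{SS}$ equals $(Mx)_0$, for the vector with $x_0=1$, $x_V=0$ and $(Mx)_S=0$. For this vector, $\dot q^i=-q^{*i}\dot P/\mu_i$ on $S$ and $\dot q^i=\dot P-t_i$ on $V$. Therefore

$$0<\dot P=\frac{\sum_Vt_i}{|V|+1-\Lambda_S}<\frac{\sum_Vt_i}{|V|}.$$

By the Cauchy–Schwarz inequality, $(Mx)_0\ge\sum_Vt_i^2-\dot P\sum_Vt_i>0$.

(ii) Consider two solutions of (12), labelled $k$ and $l$, that satisfy (3) for every agent. We claim that

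$$P_k=P_l\quad\Longrightarrow\quad q_k=q_l.\tag{13}$$

We may assume $w^0_k\ge w^0_l$. If $q^i_k>q^i_l$ for a seller, then (12) gives $w^i_k>w^i_l$ and $P_k>\gamma_i$. This seller has a larger weight and a smaller cost in scenario $k$, contrary to (3). Thus $q^i_k\le q^i_l$ for all sellers.

If $w^0_k=w^0_l$, symmetry gives equality. If $w^0_k>w^0_l$, then (3) gives $q^0_k\ge q^0_l$, and equality follows from the formula for $q^0$. This proves (13).

In particular, $P_k=P_l$ implies $\theta_k=\theta_l$. So no two consumer prices coincide anywhere on $\mathcal E$. They are increasing at the risk-neutral point, and hence on its component.

(iii) Let $v\le\eta$, and suppose that two scenarios $k>l$ have decisions within $\eta$ of $q^*$. For small $\eta$, (12) shows that $w^0/w^i$ is close to one in both. The sellers' weights are then interior to their intervals. By (4) with $\tau=0$, we have $(P_k-\gamma_i)q^i_k=(P_l-\gamma_i)q^i_l$ for every seller. Substituting in the demand equation gives

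$$\theta_k-\theta_l=(P_k-P_l)\Big(1-\sum_{i\ge1}\frac{q^i_l}{P_k-\gamma_i}\Big).\tag{14}$$

For small $\eta$ the last factor is close to $1-\Lambda<0$, contradicting $P_k>P_l$. This proves the assertion on the decisions.

Suppose now that $v\to0$ and $P_K-P_1\to0$ along a sequence of such equilibria, with arbitrary scenario sets. Relations (3) and (12) pass to the limit for any choice of pairs of scenarios. By compactness and (13), $\max_{k,l}\|q_k-q_l\|\to0$.

Since $\mathbb E[w^0]=\mathbb E[w^i]$, the ratio $w^0/w^i$ is at most one in some scenario and at least one in some scenario. Hence $q^i_k-[P_k-\gamma_i-t_i]^+\to0$ uniformly in $k$. By uniqueness in (12), $q_k\to q^*$ uniformly in $k$. This contradicts the assertion just proved. So the bound on $P_K-P_1$ also holds, after decreasing $\eta$. □

Behind (14) is a supply curve that bends backward, because sellers hold their profits at the value-at-risk. A similar mechanism produces multiple equilibria in the target-revenue theory of oil supply [6].

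### 5.2 Impact of Volatility on the Number of Equilibria

Let the supplier be risk neutral. Let the sellers be identical, with $\gamma_i=0$, $e_i=1$, common parameters $\kappa>0$ and $\varepsilon$, and risk envelope $D\subset[\underline w,\overline w]^K$. Assume that

$$2nt<(n-1)\,a\,(1-\kappa).\tag{15}$$

This says that demand would be inelastic even with input cost $t/(1-\kappa)$.

Let $w^\circ$ be the minimizer of $\mathbb E[\xi w]$ over $D$. It is the only nonincreasing point of $D$ with at most one component in $(\underline w,\overline w)$.

**Theorem 5 (Equilibria and faces of the risk envelope)**
*Consider this symmetric market with $\tau=0$ and a fixed scenario set, and let (15) hold.*

*(i) For all small $v\ge0$, the equilibria are in bijection with the nonempty faces of $D$.*

*(ii) For all small $v>0$, exactly one equilibrium is principal. Its consumer prices are $P_k=(a+v\xi_k+nt/w^\circ_k)/(n+1)$.*

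*(iii) If $\xi_1\ge0$, the equilibrium is unique for all large $v$.*

*Proof* In all three cases, (15) holds with $a$ replaced by $a_k=a+v\xi_k$. In particular $a_k>t/\underline w$. By (12), some seller is active in each scenario, and $P_k>0$.

For two sellers, monotonicity of the subdifferential of their common risk measure gives $\mathbb E[P(w^i-w^j)(q^i-q^j)]\le0$. By (12), each term is nonnegative, and it is positive when $q^i_k\ne q^j_k$. So all sellers have the same positive output, and hence the same weights $w\in D$.

Solving (12), we get $P_k=(a_k+nt/w_k)/(n+1)$. Each seller has revenue $R_k=R(w_k,a_k)$, where

$$R(\omega,a')=\frac{(a'-t/\omega)(a'+nt/\omega)}{(n+1)^2}.$$

By (15), $\partial_\omega R(\omega,a_k)<0$ on $[\underline w,\overline w]$. A point $w\in D$ gives an equilibrium exactly when, for some $u$,

$$R_k\le u\ \text{ if }w_k=\overline w,\qquad R_k\ge u\ \text{ if }w_k=\underline w,\qquad R_k=u\ \text{ otherwise}.\tag{16}$$

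Distinct weights give distinct decisions.

(i) The relative interior of a face is specified by which components equal $\overline w$, which equal $\underline w$, and the set $I$ of the others. We show that it contains exactly one solution of (16). If $I$ is empty, the face is a point, and (16) holds with $u=R(1,a)$ for small $v$.

Otherwise, $\mathbb E[w]=1$ prescribes the conditional mean $\omega_I\in(\underline w,\overline w)$ of $w$ on $I$. The equations $R_k=u$, $k\in I$, have at most one solution with this mean, because each $w_k$ is strictly decreasing in $u$.

For $v=0$ the solution is $w_k=\omega_I$, and the remaining inequalities in (16) are strict. Since $\partial_\omega R\ne0$, the implicit function theorem continues this solution to small $v$. There are finitely many faces, so (i) follows.

(ii) A principal equilibrium exists, and it has increasing prices by Theorem 4(ii). If $I$ contained two scenarios, (14) would hold for them. As $v\to0$, its last factor tends to

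$$1-\frac{n(a-t/\omega_I)}{a+nt/\omega_I},$$

which is negative by (15). Thus $|I|\le1$ for small $v$, and $w$ is one of the finitely many vertices of $D$. For small $v$, increasing prices force this vertex to be nonincreasing. Hence $w=w^\circ$.

(iii) Uniformly in the weights, $R_k=v^2\xi_k^2/(n+1)^2+O(v)$ as $v\to\infty$. So for large $v$ the revenues increase strictly with $k$, whatever the weights. Then (16) holds if and only if $w=w^\circ$. □

To count the faces, take $K$ even, equal probabilities and $\varepsilon=1/2$. The faces correspond to the labellings of the scenarios as upper, lower or free in which the first two labels both occur fewer than $K/2$ times, or both exactly $K/2$ times. By the law of large numbers there are $(1-o(1))3^K$ of them. For $K=16$, the market has $32\,181\,579$ equilibria at low volatility.

To see the size of the effect, take $n=3$, $a=100$, $t=8$ and ten equiprobable scenarios. Use $\kappa=0.75$ and $\varepsilon=0.1$, the producers' parameters in [12]. Condition (15) holds, and $w^\circ=(13/12,\dots,13/12,1/4)$. The deterministic consumer price is $31$. As $v\downarrow0$, the consumer prices of the principal equilibrium tend to $397/13\approx30.5$ in nine scenarios, and to $49$ in the scenario with the highest demand. In the MCP model of the same market, all ten tend to $31$.

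## References

1. Abada, I., de Maere d'Aertrycke, G., Smeers, Y.: On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach. *Math. Program.* **165**, 5–69 (2017)
2. Ben-Tal, A., Teboulle, M.: An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* **17**, 449–476 (2007)
3. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.* **4**, 183–191 (1960)
4. Cass, D., Shell, K.: Do sunspots matter? *J. Polit. Econ.* **91**, 193–227 (1983)
5. Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.* **5**, 97–138 (1996)
6. Crémer, J., Salehi-Isfahani, D.: The rise and fall of oil prices: a competitive view. *Ann. Écon. Stat.* **15/16**, 427–454 (1989)
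7. Fiedler, M., Pták, V.: On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.* **12**, 382–400 (1962)
8. Gérard, H., Leclère, V., Philpott, A.: On risk averse competitive equilibrium. *Oper. Res. Lett.* **46**, 19–26 (2018)
9. Granas, A., Dugundji, J.: *Fixed Point Theory*. Springer, New York (2003)
10. Hens, T., Mayer, J., Pilgrim, B.: Existence of sunspot equilibria and uniqueness of spot market equilibria: the case of intrinsically complete markets. In: *Essays in Dynamic General Equilibrium Theory*. Springer, Berlin (2005)
11. Hens, T., Pilgrim, B.: Sunspot equilibria and the transfer paradox. *Econ. Theory* **24**, 583–602 (2004)
12. Luna, J.P., Sagastizábal, C., Solodov, M.: An approximation scheme for a class of risk-averse stochastic equilibrium problems. *Math. Program.* **157**, 451–481 (2016)
13. Mathias, R., Pang, J.S.: Error bounds for the linear complementarity problem with a P-matrix. *Linear Algebra Appl.* **132**, 123–136 (1990)
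14. McKelvey, R.D., Palfrey, T.R.: Quantal response equilibria for normal form games. *Games Econ. Behav.* **10**, 6–38 (1995)
15. Ralph, D., Smeers, Y.: Risk trading and endogenous probabilities in investment equilibria. *SIAM J. Optim.* **25**, 2589–2611 (2015)
16. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. *J. Bank. Finance* **26**, 1443–1471 (2002)
17. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* **33**, 520–534 (1965)
18. Segal, U., Spivak, A.: First order versus second order risk aversion. *J. Econ. Theory* **51**, 111–125 (1990)
19. Wang, Z., Shen, Y., Zavlanos, M.M., Johansson, K.H.: Learning of Nash equilibria in risk-averse games. arXiv:2403.10399 (2024)
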